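# Minimax Regret of Dueling Bandits with Delayed Feedback for Every Delay Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dueling bandits in which each comparison is reported after a random delay, or is lost. Wang et al. (2026) bounded the regret by $\tilde O(Md\sqrt T/\rho)$, where $M$ is the waiting window and $\rho$ is the probability of a report. We determine the minimax regret, up to logarithmic factors, for every delay distribution. If $F(n)$ is the probability of a report within $n$ rounds and the parameter has norm at most one, the rate is

$$\max_{1\le n\le T}\sqrt{n\,\min\{T,\ dn,\ d^2/F(n)\}}.$$

One algorithm attains this rate without knowing $F$. In the worst case for given $M$ and $\rho$, the rate is $d\sqrt{T/\rho}+\min\{M\sqrt d,\sqrt{MT}\}$, capped at $T$. For geometric delays the second term disappears. A second algorithm attains the worst-case rate with no dependence on the curvature of the link function, apart from an additive term logarithmic in $T$. We also give extensions to neural tangent features and to scalar rewards.

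## 1 Introduction

In a contextual dueling bandit, a learner chooses two arms from a changing set and is told which one is preferred (Yue et al., 2012; Saha, 2021; Bengs et al., 2022). When people make the comparisons, as in recommendation or prompt optimization, answers come late and some never come.

Wang et al. (2026) model this with independent delays and a waiting window $M$. They state a regret bound of $\tilde O(Md\sqrt T/(\rho\kappa))$, where $\kappa$ is a lower bound on the slope of the link function. Their proof gives the sharper form in the table below. For uncensored sub-Gaussian delays, Oh (2026) obtains an additive penalty $d\,\mathbb E[D]$, the best bound we know of for this problem. Both guarantees are vacuous once the typical delay reaches $T/d$.

We find the optimal rate for each delay distribution separately. The table compares the bounds for a parameter of norm at most one, with logarithms omitted. Here $\tau$ is the median delay of the delivered reports. It is at most $M$ and at most twice their mean delay.

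| Work | Delays | Regret |
|---|---|---|
| Wang et al. (2026) | window $M$, known $\rho$ | $(d+M\sqrt d)\sqrt T/\rho$ |
| Oh (2026) | $\rho=1$, sub-Gaussian, known mean | $d\sqrt T+d\,\mathbb E[D]$ |
| **This paper, upper and lower bound** | any unknown $F$ | $\max_{n\le T}\sqrt{n\min\{T,dn,d^2/F(n)\}}$ |
| Consequence | any unknown $F$ | $d\sqrt{T/\rho}+\min\{\tau\sqrt d,\sqrt{\tau T}\}$ |
| Consequence | geometric or uniform, $M\le T$ | $d\sqrt{T/\rho}$ |

For example, if delays are uniform on $\{1,\dots,T\}$, the earlier bounds are vacuous, while the minimax regret is still $\tilde O(d\sqrt T)$.

The earlier analyses widen the confidence set so that it covers the pending feedback in every round. We instead bound the total movement of the maximum likelihood estimator, at all time lags simultaneously. This controls the estimation error on average over rounds. A *squared* exploration bonus then converts that average control into a regret bound.

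## 2 Problem Setting

We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=\sqrt{v^\top Av}$. An unmarked norm is Euclidean, and $a/0=\infty$ for $a>0$.

In round $t\in[T]$ the learner receives a finite arm set $\mathcal X_t$ and chooses $x_{t,1},x_{t,2}\in\mathcal X_t$, possibly equal. The latent reward is $f(x)=\theta^\top\phi(x)$, with known features $\phi(x)\in\mathbb R^d$. Put $z_t=\phi(x_{t,1})-\phi(x_{t,2})$.

**Modeling Preference Feedback.** Outcomes follow the Bradley–Terry–Luce model: $y_t=\mathbf 1\{\zeta_t\le\mu(\theta^\top z_t)\}$, where $\mu(u)=1/(1+e^{-u})$ and the $\zeta_t$ are independent and uniform on $[0,1]$.

**Modeling Delays.** The delays $D_t\in\{1,2,\dots,\infty\}$ are i.i.d. and independent of $(\zeta_t)$. A delay of one means immediate feedback. Given a window $M\le\infty$, the learner knows $(s,D_s,y_s)$ at the start of round $t$ for every $s$ in

$$\mathcal O_t=\{s\in[T]: D_s\le\min(M,t-s)\}.$$

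The set $\mathcal X_t$ may depend on everything the learner has seen and played, and on an independent random seed. Define

$$F(n)=\mathbb P(D_1\le\min(n,M)),\qquad \rho=\lim_{n\to\infty}F(n)>0,\qquad \tau=\min\{n:F(n)\ge\rho/2\}.$$

Our algorithms are given none of these quantities.

**Performance Metric.** With $x_t^*$ a maximizer of $f$ on $\mathcal X_t$, the regret is

$$R_T=\sum_{t=1}^T r_t,\qquad r_t=2f(x_t^*)-f(x_{t,1})-f(x_{t,2}).$$

Fix $\delta\in(0,1)$ and set $\iota=\log(5T^2/\delta)$ and $J=\log_2(2T)$.

**Assumption 2.1.** The learner knows $B\ge1$, $0<G\le2B$ and $\Gamma\ge\iota$ such that:

- A1. $\|\phi(x)\|\le1$ and $\|\theta\|\le B$.
- A2. $|f(x)-f(x')|\le G$ for all $t$ and all $x,x'\in\mathcal X_t$. We put $\kappa=\dot\mu(G)\le 1/4$.
- A3. $\log\det(I+\sum_{t\le T}z_tz_t^\top)\le\Gamma$, whichever pairs are played.

### 2.1 Linear Setting

Here only A1 is a restriction. A2 holds with $G=2B$, and the determinant–trace inequality gives A3 with

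$$\Gamma=\iota+d\log(1+4B^2T/d).\tag{1}$$

Wang et al. (2026) take $B=1$, in which case $\kappa=\dot\mu(2)>1/10$ is an absolute constant.

### 2.2 Neural Setting

Here the arm sets are fixed in advance and $|f|\le1$. Let $g(x)$ be the gradient at initialization of a network of width $m_{\rm nn}$. We assume that $f(x)=\langle g(x),\vartheta\rangle$ on all offered arms, with $\sqrt{m_{\rm nn}}\|\vartheta\|\le S$. Under the neural assumptions of Wang et al. (2026), this holds with high probability for wide networks (their Lemma C.1, following Zhou et al., 2020).

Let $c\ge1$ bound $\|g(x)\|/\sqrt{m_{\rm nn}}$, and put $\phi=g/(c\sqrt{m_{\rm nn}})$. Let $\tilde d\ge1$ be a known bound on the effective dimension $\log\det(I+H')$, where $H'$ sums $(\phi(x)-\phi(x'))(\phi(x)-\phi(x'))^\top$ over all rounds and all offered pairs. Then Assumption 2.1 holds with $B=\max\{1,cS\}$, $G=2$ and $\Gamma=\iota+\tilde d$.

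## 3 Algorithms

Both algorithms use the unweighted loss of the delivered reports,

$$\mathcal L_t(w)=\sum_{s\in\mathcal O_t}\ell_s(w),\qquad \ell_s(w)=\log(1+e^{w^\top z_s})-y_sw^\top z_s.$$

They learn about the delays from the counts $C_{t,n}=|\{s\le t-n:D_s\le\min(n,M)\}|$, which are known in round $t$. Once the first arm is chosen, we write $z_t(x)=\phi(x_{t,1})-\phi(x)$.

### 3.1 Linear Dueling Bandits with a Squared Bonus (LDB-SB)

Set

$$\lambda=\max\Big\{8\iota,\frac{\Gamma}{\kappa^2B^2}\Big\},\qquad V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad \varphi_t(n,q)=\sqrt{n\min\Big\{t,\ n\Gamma,\ \frac{\lambda\Gamma}{q}\Big\}}.$$

> **Algorithm 1 (LDB-SB).** For $t=1,\dots,T$:
>
> 1. Let $\theta_t$ minimize $\mathcal L_t(w)+\frac{\kappa\lambda}{2}\|w\|^2$ over $\Theta_t=\{w:|w^\top z_s|\le G\text{ for all }s\in\mathcal O_t\}$.
> 2. Put $\hat\Phi_t=\max_{1\le n\le\lceil t/2\rceil}\varphi_t(n,C_{t,n}/t)$ and $\eta_t=JB\hat\Phi_t/\Gamma$.
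> 3. Choose $x_{t,1}\in\arg\max_{x\in\mathcal X_t}\theta_t^\top\phi(x)$.
> 4. Choose $x_{t,2}\in\arg\max_{x\in\mathcal X_t}\big[\theta_t^\top\phi(x)+\eta_t\|z_t(x)\|^2_{V_t^{-1}}\big]$.

**Estimating Reward Parameters (Lines 1–2).** Line 1 is a convex program. Delays are independent of outcomes, so the delivered reports need no reweighting. Line 2 estimates the minimax rate from the observed delays.

**Arm Recommendation Strategy (Lines 3–4).** As in Wang et al. (2026), the first arm is greedy and $V_t$ includes the pending pairs. The difference is that the norm in the bonus is squared. Since $\alpha u\le\eta u^2+\alpha^2/(4\eta)$ for every $\alpha$, the algorithm does not need to know the size $\alpha$ of its current estimation error.

### 3.2 Linear Dueling Bandits with a Minimum-Norm Estimate (LDB-MN)

For large $B$, the factor $1/\kappa$ can be exponential in $B$. The second algorithm removes it from the main terms. It works in the linear setting, with $\Gamma$ as in (1).

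The algorithm keeps a set $\mathcal E$ of forced rounds, initially empty, and starts from $\mathcal C_0=\{w:\|w\|\le B\}$. Define

$$U_t=B^{-2}I+\kappa\sum_{s<t,\,s\in\mathcal E}z_sz_s^\top,\qquad H_t(w)=U_t+\sum_{s<t,\,s\notin\mathcal E}\dot\mu(w^\top z_s)z_sz_s^\top.$$

> **Algorithm 2 (LDB-MN).** For $t=1,\dots,T$:
>
> 1. Let $\mathcal C_t$ consist of the $w\in\mathcal C_{t-1}$ with $\mathcal L_t(w)\le\min_{\mathcal C_0}\mathcal L_t+4\Gamma$ and $|w^\top z_s|\le G$ for all $s<t$. Let $w_t$ be its point of least norm, or $0$ if it is empty.
> 2. Put $\hat\rho_t=(C_{t,\lceil t/2\rceil}-\iota)_+/(2t)$ and $\beta_t=60\sqrt{\Gamma/\hat\rho_t}$.
> 3. Choose $x_{t,1}\in\arg\max_{x\in\mathcal X_t} w_t^\top\phi(x)$.
> 4. If $\beta_t=\infty$ or $\beta_t\max_{x\in\mathcal X_t}\|z_t(x)\|_{U_t^{-1}}>1$, let $x_{t,2}$ attain this maximum and add $t$ to $\mathcal E$.
> 5. Otherwise choose $x_{t,2}\in\arg\max_{x\in\mathcal X_t}\big[w_t^\top\phi(x)+\beta_t\|z_t(x)\|_{H_t(w_t)^{-1}}\big]$.

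Both algorithms break ties by a fixed rule.

## 4 Theoretical Analysis

This section states the results. The proofs are in the appendices.

### 4.1 Regret Analysis for the Linear Setting

Define

$$\mathfrak R=\max_{n\in[T]}\sqrt{n\min\{B^2T,\ B^2dn,\ d^2/F(n)\}},\qquad \Phi_t=\max_{n\in[t]}\varphi_t(n,F(n)).$$

**Theorem 4.1 (Upper bound).** Under Assumption 2.1, for every delay distribution, LDB-SB satisfies

$$R_T\le534\,J^2B\,\Phi_T$$

with probability at least $1-\delta$. In the linear setting with $G=2B$, this gives

$$R_T=\tilde O\Big(\max_{n\in[T]}\sqrt{n\min\{B^2T,\ B^2dn,\ d^2/(\kappa^2F(n))\}}\Big).$$

**Theorem 4.2 (Lower bound).** Fix any $d$, $T$, $B$ and delay distribution. There is a deterministic sequence of arm sets on which every algorithm, even one that knows $F$, has $\mathbb E R_T\ge\mathfrak R/4$ for some $\theta$ with $\|\theta\|\le B$.

The index $n$ describes how long the environment stays in one subspace before it moves to a new one. Only reports with delay below $n$ arrive in time to be useful.

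**Corollary 4.3.** Let $B=1$.

(a) For every delay distribution, the minimax expected regret is $\tilde\Theta(\mathfrak R)$.

(b) We have $\mathfrak R\le\min\big\{T,\ d\sqrt{2T/\rho}+\min\{\tau\sqrt d,\sqrt{\tau T}\}\big\}$. This is tight up to an absolute constant when $F(n)=\rho\mathbf 1\{n\ge\tau\}$. Setting $\tau=M$ therefore gives the minimax rate over all delay distributions with given $M$ and $\rho$.

(c) If $\mathbb P(D_1=n)$ is nonincreasing in $n\in\mathbb N$ and $M\le T$, then $\mathfrak R=\min\{T,d\sqrt{T/\rho}\}$.

Compared with Wang et al. (2026), part (b) replaces $1/\rho$ by $1/\sqrt\rho$ and makes the delay cost additive. Compared with Oh (2026), it lowers the delay cost by a factor of at least order $\sqrt d$, allows censoring, and needs no tail condition. Part (c) covers the geometric delays used in the experiments of Wang et al.

Oh (2026) also states a lower bound of order $d\,\mathbb E[D]$. Theorem 4.2 gives that order for constant delays when $B=\sqrt d$ and $T\ge d\,\mathbb E[D]$. Part (b) shows that it cannot hold in general when $B=1$.

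**Theorem 4.4 (Removing the curvature).** In the linear setting, with probability at least $1-\delta$, LDB-MN satisfies

$$R_T\le C\Big(\Gamma\sqrt{T/\rho}+\min\{B\sqrt{\tau T},\ B\tau\sqrt\Gamma,\ G\tau\Gamma\}+\frac{G\Gamma^2}{\kappa\rho}\Big),$$

where $C$ is an absolute constant and $\Gamma=\tilde O(d)$.

For $G=2B$, Theorem 4.2 with $F(n)=\rho\mathbf 1\{n\ge\tau\}$ matches the first two terms up to logarithms, whenever their sum is at most $BT$. With immediate feedback the bound is $\tilde O(d\sqrt T+Bd^2/\kappa)$. For linear rewards this also improves the bound $\tilde O(d\sqrt{BT}+B^2d^2/\kappa^2)$ of Zhang et al. (2026).

### 4.2 Regret Analysis for the Neural Setting

The first bound of Theorem 4.1 does not involve the ambient dimension, so it applies to tangent features.

**Corollary 4.5.** In the setting of Section 2.2, with probability at least $1-\delta$, LDB-SB satisfies

$$R_T=\tilde O\Big(\big(\tilde d+B\sqrt{\tilde d}\big)\sqrt{T/\rho}+B\min\{\tau\sqrt{\tilde d},\sqrt{\tau T}\}\Big).$$

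Wang et al. (2026) conclude $\tilde O(M\tilde d\sqrt T/\rho)$, with $B$ suppressed. An intermediate form of their bound divides $M$ by the network width. We do not compare with that form, because their estimate of each pending term does not decrease with the width. Our algorithm fits the linearized network, whereas theirs trains the network itself.

### 4.3 Other Feedback Models

**One-sided reports.** The estimator of Wang et al. (2026) needs only reports that the first-listed arm won. Our upper bounds also hold under this weaker feedback. List the two arms in a uniformly random order, and suppose that the arm sets do not depend on these coin flips. The event that the winner is listed first has probability $1/2$, independently of the past, the delay and $\zeta_t$. We are therefore in the model of Section 2, with $F/2$ in place of $F$.

**Scalar rewards.** Suppose instead that the learner plays one arm $x_t$ and has regret $f(x_t^*)-f(x_t)$. The delayed report is $f(x_t)$ plus independent standard Gaussian noise.

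**Corollary 4.6.** For $1\le B\le\sqrt d$ and every delay distribution, the minimax expected regret of this linear contextual bandit is $\tilde\Theta(\mathfrak R)$.

## 5 Related Work

### 5.1 Contextual Dueling Bandits

With immediate feedback, the rate $d\sqrt T$ is known to be optimal (Saha, 2021; Bengs et al., 2022; Li et al., 2024). Di et al. (2025) and Zhang et al. (2026) remove $\kappa$ from the leading term. They use the fact that a pair with small regret has constant curvature, and so does our Theorem 4.4. The forced rounds of LDB-MN follow the warm-up rules of Faury et al. (2022) and Sawarni et al. (2024). Lemma D.1 is an instance of the information inequalities of Zhang (2006).

### 5.2 Neural Bandits

The tangent-feature representation comes from Zhou et al. (2020), and Verma et al. (2025) brought it to preference feedback. Lemma A.3 is the regret decomposition of Verma et al. and of Wang et al. (2026), stated for an arbitrary bonus.

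### 5.3 Learning with Delayed Feedback

For scalar rewards and changing arm sets, Vernade et al. (2020) obtain $\tilde O((d\sqrt T+dM)/\rho)$. Howson et al. (2023) obtain $\tilde O(d\sqrt T+d^{3/2}\mathbb E[D])$. For a *fixed* arm set, Lancewicki et al. (2021) and Schlisselberg et al. (2026) prove quantile bounds whose delay term is free of the dimension. Theorem 4.2 rules this out for changing arm sets. It combines the orthogonal blocks of Han et al. (2020) and Chan et al. (2021) with the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24).

Several ingredients of our upper bound are known. Desautels et al. (2014) include pending actions in the design matrix. Counting the rounds in which that matrix grows quickly appears in Abbasi-Yadkori et al. (2011) and Chan et al. (2021). Squared bonuses are used in adversarial linear problems (Luo et al., 2021), and Foster and Rakhlin (2020) bound regret by cumulative squared estimation error. To our knowledge, the bound at all lags in Lemma B.3, its use across scales in Lemma B.4, and the resulting minimax rate are new.

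## 6 Conclusion

For parameters of bounded norm, $\mathfrak R$ is the minimax regret of delayed linear dueling bandits for every delay distribution, up to logarithms. For large $B$, Theorem 4.1 can exceed the lower bound by a factor $1/\kappa$. Theorem 4.4 avoids that factor, but it adapts only to $(\rho,\tau)$, and we do not claim that its additive term is optimal. Our lower bound uses up to $2^d$ arms, so small arm sets may allow better rates. We do not treat delays that depend on the arms or outcomes, and we report no experiments.

## Impact Statement

This work is theoretical. Its guarantees require response times to be independent of preferences, which should be checked before the algorithms are used with human feedback.

## Appendix A. Overview and Notation

Appendix B proves Theorem 4.1. Appendix C proves Theorem 4.2 and the corollaries. Appendix D proves Theorem 4.4.

**Notation Recap.** Let

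$$A_t=\lambda I+\sum_{s\in\mathcal O_t}z_sz_s^\top,\qquad \gamma=4\lambda B^2.$$

Thus $A_t$ contains the delivered pairs and $V_t$ contains the played pairs. For the analysis we let reports keep arriving after round $T$. This defines $\mathcal L_t,\Theta_t,\theta_t$ and $A_t$ for all $t\le2T$.

We use two filtrations.

*Play order.* Let $\mathcal F_s$ be generated by the seed and $(D_u,\zeta_u)_{u\le s}$. Then $z_s$ is $\mathcal F_{s-1}$-measurable, and $(D_s,\zeta_s)$ is independent of $\mathcal F_{s-1}$.

*Arrival order.* Condition on the seed and all delays. List the delivered rounds by arrival time, breaking ties by index, and reveal their $\zeta_s$ in this order. Each $\mathcal O_t$ is a deterministic initial segment of the list. By induction on $s$, the vector $z_s$ is a function of the outcomes in $\mathcal O_s$, all of which precede $s$ in the list. Hence $z_s$ is predictable, and $y_s$ is conditionally Bernoulli with mean $\mu(\theta^\top z_s)$. Both $\theta_t$ and $A_t$ are determined by the segment $\mathcal O_t$.

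**Key Technical Tools.**

**Theorem A.1 (Known results).**

(a) (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $u_i$ be predictable vectors, and let $\epsilon_i$ be adapted and conditionally $\sigma$-sub-Gaussian. Put $W_k=\lambda I+\sum_{i\le k}u_iu_i^\top$. With probability at least $1-e^{-\iota}$, for all $k$,
$$\Big\|\sum_{i\le k}\epsilon_iu_i\Big\|^2_{W_k^{-1}}\le\sigma^2\big(\log\det(W_k/\lambda)+2\iota\big).$$

(b) (A consequence of Lieb's theorem; see Tropp, 2011.) For a fixed symmetric matrix $Y$ and a bounded random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}\exp(Y+\log\mathbb Ee^X).$$

**Lemma A.2 (Potential bounds).** Let $W_1\succ0$ and $W_{t+1}=W_t+u_tu_t^\top$, with $\log(\det W_{T+1}/\det W_1)\le\Gamma$. Then:

(a) $\sum_{t\le T}\min\{1,\|u_t\|^2_{W_t^{-1}}\}\le2\Gamma$.

(b) For each $m\ge1$, at most $m\Gamma$ indices $t\in(m,T]$ violate $W_t\preceq4W_{t-m}$.

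*Proof.* For (a), use $\min\{1,x\}\le2\log(1+x)$ and $1+\|u_t\|^2_{W_t^{-1}}=\det W_{t+1}/\det W_t$. For (b), the nonnegative numbers $\log(\det W_t/\det W_{t-m})$ sum to at most $m\Gamma$. Each violation contributes more than $\log4>1$. ∎

**Lemma A.3 (One round).** Let $b:\mathcal X_t\to[0,\infty)$. Suppose that $x_{t,1}$ maximizes $w^\top\phi$ and $x_{t,2}$ maximizes $w^\top\phi+b$. If $|(w-\theta)^\top z_t(x)|\le b(x)+\varepsilon$ for all $x\in\mathcal X_t$, then $r_t\le3b(x_{t,2})+3\varepsilon$.

*Proof.* By the hypothesis and the choice of $x_{t,2}$,

$$f(x_t^*)-f(x_{t,1})\le-w^\top z_t(x_t^*)+b(x_t^*)+\varepsilon\le-w^\top z_t+b(x_{t,2})+\varepsilon.$$

Also $f(x_{t,1})-f(x_{t,2})\le w^\top z_t+b(x_{t,2})+\varepsilon$. Add twice the first inequality to the second, and use $w^\top z_t\ge0$. ∎

**Lemma A.4 (Counts).** With probability at least $1-2T^2e^{-\iota}$, for all $2\le t\le T$ and $n\le\lceil t/2\rceil$,

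$$tF(n)/6-\iota\le C_{t,n}\le2tF(n)+\iota.$$

*Proof.* The count is binomial with mean $\nu=(t-n)F(n)\in[tF(n)/3,\,tF(n)]$. Hence $\mathbb Ee^{C_{t,n}}\le e^{2\nu}$ and $\mathbb Ee^{-C_{t,n}}\le e^{-\nu/2}$. Apply Markov's inequality and a union bound. ∎

## Appendix B. Proofs for LDB-SB

**Proof Strategy.** We compare $\theta_t$ with the later estimates $\theta_{t+m},\theta_{t+2m},\theta_{t+4m},\dots$. The first difference is measured in Euclidean norm, and it is needed only when $V_t$ has grown quickly. The later differences are measured in the $V_t$-norm.

### B.1 Tuning and Delivered Information

**Lemma B.1.** On the event of Lemma A.4, we have $\Phi_N/8\le\hat\Phi_t\le3\Phi_N$ whenever $t\le N\le\min\{2t,T\}$.

*Proof.* For $n\le N$, put $n'=\lceil n/2\rceil\le t$. Since $F(n')\le F(n)$, comparing the three terms of the minimum gives

$$\varphi_N(n,F(n))\le2\varphi_t(n',F(n')).\tag{2}$$

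Thus $\Phi_t\le\Phi_N\le2\Phi_t$. It remains to show that $\Phi_t/4\le\hat\Phi_t\le3\Phi_t$. For $t=1$ both quantities equal one.

Let $t\ge2$ and $a=\lambda\Gamma\ge8\iota$. For $n\le\lceil t/2\rceil$, Lemma A.4 gives

$$\tfrac17\max\{a,tF(n)\}\le\max\{a,C_{t,n}\}\le3\max\{a,tF(n)\}.$$

Since $\min\{t,a/q\}=at/\max\{a,tq\}$, the ratio $\varphi_t(n,C_{t,n}/t)/\varphi_t(n,F(n))$ lies in $[1/\sqrt3,\sqrt7]$. By (2) with $N=t$, restricting the maximum in $\Phi_t$ to $n\le\lceil t/2\rceil$ loses at most a factor of two. Finally, $2\sqrt3<4$ and $\sqrt7<3$. ∎

**Lemma B.2.** With probability at least $1-T^2e^{-\iota}$, we have $A_{t+n}\succeq\frac12F(n)V_t$ for all $t,n\in[T]$.

*Proof.* Fix $n$ and work in play order. Put $q=F(n)$, $\chi_s=\mathbf 1\{D_s\le\min(n,M)\}$ and $X_s=z_sz_s^\top/4\preceq I$. Let

$$Y_t=\sum_{s\le t}(q/2-\chi_s)X_s.$$

For $x\in[0,1]$ we have $1-e^{-x}\ge x/2$, so

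$$\mathbb Ee^{(q/2-\chi_s)x}=e^{qx/2}\big(1-q(1-e^{-x})\big)\le1.$$

Hence $\mathbb E[e^{(q/2-\chi_s)X_s}\mid\mathcal F_{s-1}]\preceq I$. By Theorem A.1(b) and monotonicity of the trace exponential, $\operatorname{tr}e^{Y_t}$ is a supermartingale.

The matrix $Y_t$ has at least $(d-T)_+$ zero eigenvalues. Therefore $\operatorname{tr}e^{Y_t}-(d-T)_+$ is a nonnegative supermartingale with initial value at most $T$. It is at least $e^{\lambda_{\max}(Y_t)}$ whenever $\lambda_{\max}(Y_t)>0$. By Ville's inequality, $Y_t\preceq\iota I$ for all $t\le T$, except with probability $Te^{-\iota}$. On this event,

$$A_{t+n}\succeq\lambda I+\sum_{s<t}\chi_sz_sz_s^\top\succeq(\lambda-4\iota)I+\frac q2\sum_{s<t}z_sz_s^\top\succeq\frac q2V_t.$$

Take a union bound over $n$. ∎

### B.2 Movement of the Estimator

**Lemma B.3.** With probability at least $1-2T^2e^{-\iota}$:

(a) $\|\theta_t-\theta\|_{A_t}^2\le\gamma$ for all $t\le2T$.

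(b) $\sum_{t=1}^{2T-n}\|\theta_{t+n}-\theta_t\|_{A_t}^2\le n\gamma$ for all $n\in[T]$.

Part (a) is standard, and by itself it would bound the sum in (b) only by $4\gamma(2T-n)$.

*Proof.* Work in arrival order. We use three properties of the losses.

- (i) $0\preceq\nabla^2\ell_s\preceq\frac14z_sz_s^\top$ everywhere, and $\nabla^2\ell_s\succeq\kappa z_sz_s^\top$ on $\Theta_t$ for $s\in\mathcal O_t$.
- (ii) For fixed $v$, the likelihood ratio $e^{\ell_s(\theta)-\ell_s(v)}$ has conditional mean at most one.
- (iii) $\nabla\ell_s(\theta)=\epsilon_sz_s$, where $\epsilon_s$ is conditionally $\frac12$-sub-Gaussian.

The closed convex sets $\Theta_t$ decrease in $t$ and contain $\theta$. Put $\mathcal J_t(w)=\mathcal L_t(w)+\frac{\kappa\lambda}2\|w\|^2$. By (i), its Hessian on $\Theta_t$ is at least $\kappa A_t$.

*Part (a).* Strong convexity and the optimality of $\theta_t$ give

$$\kappa\|\theta-\theta_t\|_{A_t}^2\le\langle\nabla\mathcal J_t(\theta)-\nabla\mathcal J_t(\theta_t),\theta-\theta_t\rangle\le\langle\nabla\mathcal J_t(\theta),\theta-\theta_t\rangle.$$

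By (iii) and Theorem A.1(a), except with probability $e^{-\iota}$,

$$\|\theta-\theta_t\|_{A_t}\le\sqrt\lambda B+\frac{\sqrt{\Gamma+2\iota}}{2\kappa}\le2\sqrt\lambda B.$$

*Part (b).* Define $\Psi_t=\mathcal J_t(\theta_t)-\mathcal L_t(\theta)$. Then $\Psi_1=0$ and $\Psi_t\le\kappa\lambda B^2/2$. Fix $t\le u$ and put $\Lambda=\mathcal L_u-\mathcal L_t$. Since $\theta_u\in\Theta_t$, strong convexity gives

$$\Psi_u-\Psi_t\ge\frac\kappa2\|\theta_u-\theta_t\|_{A_t}^2+\Lambda(\theta_u)-\Lambda(\theta).\tag{3}$$

Let $P=\frac\kappa2A_t$, let $\pi_t=\mathcal N(\theta_t,P^{-1})$, and set

$$Z_{t,u}=\int e^{\Lambda(\theta)-\Lambda(v)}\,\pi_t(dv).$$

The measure $\pi_t$ is determined by the segment $\mathcal O_t$. By (ii), $Z_{t,u}$ has mean at most one given that segment. It is itself determined by the segment $\mathcal O_u$.

The strongly convex function $\psi(v)=\Lambda(v)+\frac12\|v-\theta_t\|_P^2$ has Hessian at most $P'=P+\frac14(A_u-A_t)$. If $v^*$ is its minimizer on $\mathbb R^d$, then

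$$\psi(v)\le\psi(v^*)+\tfrac12\|v-v^*\|_{P'}^2\le \psi(\theta_u)+\tfrac12\|v-v^*\|_{P'}^2.$$

Gaussian integration yields

$$\log Z_{t,u}\ge\Lambda(\theta)-\Lambda(\theta_u)-\frac\kappa4\|\theta_u-\theta_t\|_{A_t}^2-\frac12\log\frac{\det P'}{\det P}.\tag{4}$$

Apply $\log(1+x/(2\kappa))\le\frac1{2\kappa}\log(1+x)$ to the eigenvalues of $A_t^{-1/2}(A_u-A_t)A_t^{-1/2}$. This gives $\log\frac{\det P'}{\det P}\le\frac1{2\kappa}\log\frac{\det A_u}{\det A_t}$. Adding (3) and (4), we obtain

$$\frac\kappa4\|\theta_u-\theta_t\|_{A_t}^2\le\Psi_u-\Psi_t+\frac1{4\kappa}\log\frac{\det A_u}{\det A_t}+\log Z_{t,u}.\tag{5}$$

Fix $n\in[T]$ and $j\in[n]$. Sum (5) over consecutive terms of the sequence $1,j,j+n,j+2n,\dots$, up to $2T$. The product of the corresponding $Z$'s has mean at most one, so it exceeds $e^\iota$ with probability at most $e^{-\iota}$. The other terms telescope, and

$$\sum_{\substack{t\le2T-n\\ t\equiv j\ (\mathrm{mod}\ n)}}\|\theta_{t+n}-\theta_t\|_{A_t}^2\le2\lambda B^2+\frac\Gamma{\kappa^2}+\frac{4\iota}\kappa\le\gamma.$$

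The last step uses $4\iota/\kappa\le\Gamma/\kappa^2\le\lambda B^2$. Take a union bound over the at most $T^2$ pairs $(n,j)$, and sum over $j$. ∎

### B.3 Average Estimation Error

**Lemma B.4.** Let $1\le m\le N\le T$, and suppose that $K=\max_{m\le n\le N}n/F(n)$ is finite. On the events of Lemmas B.2 and B.3,

$$\sum_{t\le N}\|\theta_{t+m}-\theta\|_{V_t}^2\le4J^2K\gamma.$$

*Proof.* Put $n_j=2^jm$ and choose $k$ with $n_k\le N<2n_k$. Then

$$\theta_{t+m}-\theta=\sum_{j=0}^{k-1}(\theta_{t+n_j}-\theta_{t+2n_j})+(\theta_{t+n_k}-\theta).$$

For $n=n_j$ with $j<k$, Lemmas B.2 and B.3(b) give

$$\sum_{t\le N}\|\theta_{t+n}-\theta_{t+2n}\|_{V_t}^2\le\frac2{F(n)}\sum_{t\le N}\|\theta_{t+n}-\theta_{t+2n}\|_{A_{t+n}}^2\le\frac{2n\gamma}{F(n)}\le2K\gamma.$$

Lemmas B.2 and B.3(a) give

$$\sum_{t\le N}\|\theta_{t+n_k}-\theta\|_{V_t}^2\le\frac{2N\gamma}{F(n_k)}\le4K\gamma.$$

Apply Minkowski's inequality to these $k+1\le J$ sequences. ∎

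### B.4 Proof of the Main Regret Bound (Theorem 4.1)

The events of Lemmas A.4, B.2 and B.3 hold together with probability at least $1-5T^2e^{-\iota}=1-\delta$. We work on their intersection.

The intervals $(N/2,N]$ with $N=\lfloor T/2^j\rfloor\ge1$ partition $[T]$ into at most $J$ parts. Since $\Phi_N\le\Phi_T$, it suffices to bound the regret on one such interval by $534JB\Phi_N$.

*Choosing the lag.* Put $E(n)=\sqrt{n\min\{N,n\Gamma\}}$, which increases with $n$. If $E(N)=N\le\Phi_N$, the claim follows from $r_t\le4B$.

Otherwise let $m\le N$ be the least integer with $E(m)>\Phi_N$. Since $\lambda\ge1$, we have $E(1)=\varphi_N(1,F(1))\le\Phi_N$. Hence $m\ge2$ and

$$E(m)\le2E(m-1)\le2\Phi_N.\tag{6}$$

For $m\le n\le N$ we have $\varphi_N(n,F(n))\le\Phi_N<E(n)$. The minimum in $\varphi_N$ must then be its third term, so $n/F(n)\le\Phi_N^2/(\lambda\Gamma)$. Lemma B.4 gives

$$\sum_{t\le N}\|\theta_{t+m}-\theta\|_{V_t}^2\le16J^2B^2\Phi_N^2/\Gamma.\tag{7}$$

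*Choosing a comparison point.* Call $t\le N$ *stable* if $t>m$ and $V_t\preceq4V_{t-m}$. Put $v_t=\theta_t$ in stable rounds and $v_t=\theta_{t+m}$ in the others. In a stable round,

$$\|v_t-\theta\|_{V_t}^2\le4\|\theta_{(t-m)+m}-\theta\|_{V_{t-m}}^2.$$

Applying (7) to each kind of round gives

$$\sum_{t\le N}\|v_t-\theta\|_{V_t}^2\le80J^2B^2\Phi_N^2/\Gamma.\tag{8}$$

By Lemma A.2(b), at most $\min\{N,m+m\Gamma\}\le2\min\{N,m\Gamma\}$ rounds are unstable. By Lemma B.3(b) and $A_t\succeq\lambda I$, we have $\sum_{t\le N}\|\theta_{t+m}-\theta_t\|^2\le4mB^2$. Cauchy–Schwarz and (6) now give

$$\sum_{t\le N}\|\theta_t-v_t\|\le\sqrt8\,BE(m)\le6B\Phi_N.\tag{9}$$

*Summing the regret.* For $\|z\|\le2$,

$$|(\theta_t-\theta)^\top z|\le\|v_t-\theta\|_{V_t}\|z\|_{V_t^{-1}}+2\|\theta_t-v_t\|\le\eta_t\|z\|_{V_t^{-1}}^2+\frac{\|v_t-\theta\|_{V_t}^2}{4\eta_t}+2\|\theta_t-v_t\|.$$

Lemma A.3 therefore yields

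$$r_t\le3\eta_t\|z_t\|_{V_t^{-1}}^2+\frac{3\|v_t-\theta\|_{V_t}^2}{4\eta_t}+6\|\theta_t-v_t\|.$$

For $N/2<t\le N$, Lemma B.1 gives $JB\Phi_N/(8\Gamma)\le\eta_t\le3JB\Phi_N/\Gamma$. Since $\lambda\ge4$, Lemma A.2(a) gives $\sum_t\|z_t\|_{V_t^{-1}}^2\le2\Gamma$. Together with (8) and (9),

$$\sum_{N/2<t\le N}r_t\le(18J+480J+36)B\Phi_N\le534JB\Phi_N.$$

This proves the first statement. If $G=2B$, then $\kappa B\le Be^{-2B}\le e^{-2}$, so $\lambda=\Gamma/(\kappa B)^2$ and $B^2\lambda\Gamma=\Gamma^2/\kappa^2$. Substituting (1) gives the second statement. ∎

## Appendix C. Proofs of the Lower Bound and the Corollaries

### C.1 Proof of Theorem 4.2

Let $n$ attain the maximum in $\mathfrak R$, and put

$$k=\min\{d,\lfloor T/n\rfloor\},\qquad p=\lfloor d/k\rfloor,\qquad \Delta=\min\Big\{\frac B{\sqrt{kp}},\ \frac12\sqrt{\frac p{nF(n)}}\Big\}.$$

Then $d/2\le kp\le d$. Split the first $kp$ coordinates into $k$ groups of size $p$. Split the first $kn$ rounds into $k$ consecutive blocks of length $n$.

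In block $j$, offer all feature vectors that have entries $\pm p^{-1/2}$ on group $j$ and vanish elsewhere. In any remaining round, offer only the zero vector. Let $\theta_i=\Delta\sigma_i$ for $i\le kp$, with independent uniform signs $\sigma_i$, and let the other coordinates be zero. Then $\|\theta\|\le B$.

Fix a round $t$ in block $j$, a coordinate $i$ in group $j$, and all signs except $\sigma_i$. Flipping $\sigma_i$ does not affect the outcomes of earlier blocks. Within block $j$ it changes the value of $\theta^\top z$ for any pair by at most $4\Delta/\sqrt p$. Since $\dot\mu\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\mu(u))\,\|\,\mathrm{Ber}(\mu(v))\big)\le(u-v)^2/8.$$

Each delivered outcome of block $j$ thus contributes divergence at most $2\Delta^2/p$. The expected number of such outcomes by round $t$ is at most $nF(n)$.

Condition on the delays and the learner's seed, apply the chain rule in arrival order, and average. The two laws of the learner's history have divergence at most $2\Delta^2nF(n)/p\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each played arm therefore has the wrong sign in coordinate $i$ with probability at least $1/4$.

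A wrong sign costs $2\Delta/\sqrt p$. Summing over two arms, $p$ coordinates and $kn$ rounds,

$$\mathbb ER_T\ge kn\Delta\sqrt p=\min\Big\{Bn\sqrt k,\ \frac{kp}2\sqrt{\frac n{F(n)}}\Big\}\ge\frac{\mathfrak R}4.$$

The last step uses $k\ge\frac12\min\{d,T/n\}$ and $kp\ge d/2$. Some choice of signs attains at least this average. ∎

### C.2 Proofs of the Corollaries

*Proof of Corollary 4.3.* For (a), combine Theorem 4.2 with Theorem 4.1 at $\delta=1/(2T)$. The failure event contributes at most $2\le2\mathfrak R$ to the expected regret.

For (b), each term with $n<\tau$ is at most $\sqrt{\tau\min\{T,d\tau\}}$. Each term with $n\ge\tau$ is at most $d\sqrt{2T/\rho}$. Every term is at most $T$.

For tightness, the term $n=T$ is at least $\min\{T,d\sqrt{T/\rho}\}$, which suffices if $\tau=1$. If $\tau\ge2$, the term $n=\min\{\tau-1,T\}$ has $F(n)=0$, so it is at least $\frac12\min\{T,\tau\sqrt d,\sqrt{\tau T}\}$.

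For (c), $F$ is concave on the nonnegative integers, with $F(0)=0$ and $F(T)=\rho$. Hence $n/F(n)\le T/\rho$ for $n\le T$, and the maximum is attained at $n=T$. ∎

*Proof of Corollary 4.5.* Splitting at $n=\tau$ as above gives

$$\Phi_T\le\sqrt{\tau\min\{T,\tau\Gamma\}}+\sqrt{2\lambda\Gamma T/\rho}.$$

Here $\kappa>1/10$, so $B^2\lambda\Gamma\le8\iota B^2\Gamma+100\Gamma^2$. Apply Theorem 4.1 with $\Gamma=\iota+\tilde d$. ∎

*Proof of Corollary 4.6.* Run Lines 1–2 of Algorithm 1 with

$$z_s=\phi(x_s),\qquad \ell_s(w)=\tfrac18(y_s-w^\top z_s)^2,\qquad \kappa=\tfrac14,\qquad \Theta_t=\mathbb R^d.$$

Play a maximizer $x_t$ of $\theta_t^\top\phi(x)+b(x)$, where $b(x)=\eta_t\|\phi(x)\|_{V_t^{-1}}^2$.

Properties (i) and (iii) in Lemma B.3 are immediate. For (ii), put $u=(v-\theta)^\top z_s$. The conditional mean is $e^{u^2/32-u^2/8}\le1$.

If $|(\theta_t-\theta)^\top\phi(x)|\le b(x)+\varepsilon$ for all arms, then

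$$f(x_t^*)\le\theta_t^\top\phi(x_t)+b(x_t)+\varepsilon\le f(x_t)+2b(x_t)+2\varepsilon.$$

This replaces Lemma A.3, and Appendix B uses nothing else about the outcomes. Thus $R_T\le534J^2B\Phi_T$ with probability at least $1-\delta$. For $B\le\sqrt d$ we have $B^2\lambda\Gamma=\tilde O(d^2)$, so the expected regret is $\tilde O(\mathfrak R)$ at $\delta=1/(2T)$.

In the lower bound, flipping a sign changes the mean reward by $2\Delta/\sqrt p$. The divergence per report is again $2\Delta^2/p$. With one arm per round, Section C.1 gives $\mathbb ER_T\ge\mathfrak R/8$. ∎

## Appendix D. Proofs for LDB-MN

Put $\beta=15\sqrt{\Gamma/\rho}$, $t_0=\max\{2\tau,48\iota/\rho\}$ and $H_t=H_t(\theta)$. By (1), we have $\log\det(I+B^2\sum_{t\le T}z_tz_t^\top)\le\Gamma$. Hence Lemma A.2 applies to both $(U_t)$ and $(H_t)$.

On the event of Lemma A.4, $\hat\rho_t\le\rho$ for all $t$. For $t\ge t_0$ we also have $\hat\rho_t\ge(t\rho/12-2\iota)/(2t)\ge\rho/48$. Therefore

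$$\beta_t\ge4\beta\ \text{ for all }t,\qquad \beta_t\le28\beta\ \text{ for }t\ge t_0.\tag{10}$$

### D.1 Confidence Sets

Let $h(u,v)=1-\sqrt{\mu(u)\mu(v)}-\sqrt{\mu(-u)\mu(-v)}$ be the squared Hellinger distance, and write $h_s(w)=h(\theta^\top z_s,w^\top z_s)$.

With $\alpha=\arcsin\sqrt\mu$, we have $h(u,v)=1-\cos(\alpha(u)-\alpha(v))$ and $\alpha'=\sqrt{\dot\mu}/2$. Since $4x^2/\pi^2\le1-\cos x\le x^2/2$ for $|x|\le\pi/2$,

$$\frac{(u-v)^2}{10}\min_{\xi\text{ between }u,v}\dot\mu(\xi)\le h(u,v)\le\frac{(u-v)^2}{32}.\tag{11}$$

We also use that $\log\dot\mu$ is $1$-Lipschitz.

**Lemma D.1.** With probability at least $1-Te^{-\iota}$, for all $t\le T$ and $w\in\mathcal C_0$,

$$\sum_{s<t}F(t-s)h_s(w)\le\mathcal L_t(w)-\mathcal L_t(\theta)+4\Gamma.$$

*Proof.* Fix $t$ and $v\in\mathbb R^d$. In play order, for $s<t$,

$$\mathbb E\big[e^{-\frac12\mathbf 1\{s\in\mathcal O_t\}(\ell_s(v)-\ell_s(\theta))}\mid\mathcal F_{s-1}\big]=1-F(t-s)h_s(v)\le e^{-F(t-s)h_s(v)}.$$

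Thus $\mathbb Ee^{Q(v)}\le1$, where

$$Q(v)=\sum_{s<t}F(t-s)h_s(v)-\tfrac12(\mathcal L_t(v)-\mathcal L_t(\theta)).$$

Let $\pi_0=\mathcal N(0,B^2I)$. Except with probability $e^{-\iota}$, we have $\int e^Qd\pi_0\le e^\iota$. On this event, the Donsker–Varadhan inequality gives $\int Q\,d\nu\le\mathrm{KL}(\nu\|\pi_0)+\iota$ for all Gaussian measures $\nu$ simultaneously.

Take $\nu=\mathcal N(w,W^{-1})$ with $W=B^{-2}I+\sum_{s<t}z_sz_s^\top$, and put $k=\sum_{s<t}\|z_s\|_{W^{-1}}^2$. Since $B^{-2}\operatorname{tr}W^{-1}=d-k$,

$$\mathrm{KL}(\nu\|\pi_0)\le\tfrac12(1-k+\Gamma).$$

Smoothness of the loss gives $\int\mathcal L_t\,d\nu\le\mathcal L_t(w)+k/8$. The triangle inequality for $\sqrt h$ and (11) give

$$h_s(v)\ge\tfrac12h_s(w)-((v-w)^\top z_s)^2/32.$$

Combining these bounds,

$$\sum_{s<t}F(t-s)h_s(w)-\mathcal L_t(w)+\mathcal L_t(\theta)\le1-k+\Gamma+\frac{3k}{16}+2\iota\le4\Gamma.$$

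Take a union bound over $t$. ∎

**Lemma D.2.** On the events of Lemmas A.4 and D.1, we have $\theta\in\mathcal C_t$ for all $t\le T$. Moreover, $\|w-\theta\|_{H_t}\le\beta$ whenever $1\le t\le T-\tau$ and $w\in\mathcal C_{t+\tau}$.

*Proof.* The left side in Lemma D.1 is nonnegative. Together with A2, this gives the first claim.

For $w\in\mathcal C_{t+\tau}$, Lemma D.1 at time $t+\tau$ gives $\sum_{s<t}h_s(w)\le16\Gamma/\rho$. Both $w^\top z_s$ and $\theta^\top z_s$ lie in $[-G,G]$, so (11) yields

$$\|w-\theta\|_{U_t}^2\le4+160\Gamma/\rho\le\beta^2.$$

If $s<t$ is not forced, Line 4 and (10) give $|(w-\theta)^\top z_s|\le\beta\|z_s\|_{U_s^{-1}}\le1/4$. By (11),

$$\dot\mu(\theta^\top z_s)((w-\theta)^\top z_s)^2\le10e^{1/4}h_s(w)\le13h_s(w).$$

Hence $\|w-\theta\|_{H_t}^2\le4+13\cdot16\,\Gamma/\rho\le\beta^2$. ∎

### D.2 Proof of Theorem 4.4

The events of Lemmas A.4 and D.1 hold together with probability at least $1-\delta$. We work on their intersection. Every round has $r_t\le2G\le4B$.

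*Boundary and forced rounds.* At most $3\min\{T,\tau\}+48\iota/\rho$ rounds have $t<t_0$ or $t>T-\tau$. A forced round with $t\ge t_0$ has $\kappa\|z_t\|_{U_t^{-1}}^2>\kappa/(28\beta)^2$. By Lemma A.2(a), there are at most $2\Gamma(28\beta)^2/\kappa$ such rounds. These two groups cost

$$O\big(G\min\{T,\tau\}+G\Gamma^2/(\kappa\rho)\big),$$

which is within the claimed bound.

*One remaining round.* Let $t\notin\mathcal E$ and $t_0\le t\le T-\tau$. Put $v_t=w_t$ if $H_t\preceq4H_{t-\tau}$, and $v_t=w_{t+\tau}$ otherwise. In both cases Lemma D.2 gives $\|v_t-\theta\|_{H_t}\le2\beta$. With $\varepsilon_t=2\|w_t-v_t\|$,

$$|(w_t-\theta)^\top z|\le2\beta\|z\|_{H_t^{-1}}+\varepsilon_t\qquad\text{for }\|z\|\le2.\tag{12}$$

By Line 4 and (10), the first term on the right is at most $1/2$ when $z=z_t(x)$ with $x\in\mathcal X_t$. The same holds when $z=z_s$ for an unforced round $s<t$. Also, the bonus $b_t(x)=\beta_t\|z_t(x)\|_{H_t(w_t)^{-1}}$ is at most one.

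If $\varepsilon_t>1/2$, then Lemma A.3 applies with $\varepsilon=2\varepsilon_t$. It gives $r_t\le3+6\varepsilon_t\le12\varepsilon_t$.

If $\varepsilon_t\le1/2$, then $|(w_t-\theta)^\top z_s|\le1$ for all unforced $s<t$. Hence $e^{-1}H_t\preceq H_t(w_t)\preceq eH_t$, and (10) gives

$$2\beta\|z_t(x)\|_{H_t^{-1}}\le b_t(x)\le56\beta\|z_t(x)\|_{H_t^{-1}}.$$

Lemma A.3 now gives $r_t\le168\beta\|z_t\|_{H_t^{-1}}+3\varepsilon_t$. The selection rules give $0\le w_t^\top z_t\le b_t(x_{t,2})\le1$. By (12), $|\theta^\top z_t|\le2$, so $\dot\mu(\theta^\top z_t)>1/10$.

Put $q_t=\dot\mu(\theta^\top z_t)\|z_t\|_{H_t^{-1}}^2\le1$. In both cases,

$$r_t\le532\beta\sqrt{q_t}+\min\{12\varepsilon_t,2G\}.$$

*Summing the remaining rounds.* By Lemma A.2(a) and Cauchy–Schwarz, the first terms sum to at most $532\beta\sqrt{2\Gamma T}=O(\Gamma\sqrt{T/\rho})$.

By Lemma A.2(b), $\varepsilon_t\ne0$ in at most $N_0=\min\{T,\tau\Gamma\}$ of these rounds. The point $w_t$ has least norm in the convex set $\mathcal C_t$, which contains $w_{t+\tau}$. Hence $\langle w_t,w_{t+\tau}-w_t\rangle\ge0$, and

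$$\sum_{t\le T-\tau}\|w_{t+\tau}-w_t\|^2\le\sum_{t\le T-\tau}\big(\|w_{t+\tau}\|^2-\|w_t\|^2\big)\le\tau B^2.$$

By Cauchy–Schwarz, the second terms sum to at most $\min\{24B\sqrt{\tau N_0},\,2GN_0\}$. Adding the contributions proves the theorem. ∎
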